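\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A Short Proof of Exact Community Recovery\\ in Network Formation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Su and Zhang study a logistic network formation model with low-rank fixed effects and community-specific covariate effects. They show that a procedure built from nuclear norm regularization, sample splitting, iterated logistic regressions and K-means recovers every community label once the expected degree exceeds a large multiple of $\log n$. We give a short proof of this theorem, for the same estimator and under the same conditions. All the regressions in the procedure are instances of one map. A deterministic lemma bounds the error of this map at any node by an edge-weighted average of the errors in its input, and the theorem follows by induction. The proof also yields the original row-wise convergence rates and covers any fixed number of covariates.
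\medskip

\noindent\textbf{Keywords:} Community detection, exact recovery, logistic regression, nuclear norm, sample splitting
\end{abstract}

\section{Introduction}

The effect of an observed characteristic on the formation of a link may depend on the unobserved communities of the two nodes. \citet{MSZ}, henceforth MSZ, model this by a logistic regression with low-rank coefficient matrices. They estimate the matrices by penalized likelihood, refine the singular vectors by repeated node-by-node logistic regressions, and cluster the results. Their main result, Theorem 5.1, states that no node is misclassified, with probability approaching one, even if the expected degree is only of order $\log n$. The first stage is accurate only on average, so two questions arise. Why does a regression turn average accuracy into accuracy at every node? And why does that accuracy survive the later regressions, which reuse the data?

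We answer both questions with one lemma. Suppose the regression for node $i$ uses vectors $f_j$ in place of the true factors $b_j$. If $Y$ is the adjacency matrix and $n\zeta_n$ the order of the expected degree, then the resulting error is at most a constant times
\begin{equation}\label{eq:intro}
\frac{1}{n\zeta_n}\sum_{j\ne i}(Y_{ij}+\zeta_n)\,\|f_j-b_j\|+\sqrt{\frac{\log n}{n\zeta_n}},
\end{equation}
provided that this quantity is small and the $f_j$ are bounded. The $f_j$ may depend on the data in any way. In the first regression, sample splitting makes the first term of \eqref{eq:intro} comparable to the average input error. In every later regression, that term is at most a constant times the largest input error. To prove the lemma, we note that the score is Lipschitz in $f_j$ with constant of order $Y_{ij}+\zeta_n$. Curvature is then needed only at the true regressors, where it is assumed.

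This removes most of the original argument. MSZ treat the first row regression and the first column regression separately, and indicate how to adapt the latter to the iterations. Their analysis uses the self-concordance bound of \citet{Bach}, eigenvalue bounds for estimated design matrices, and lower bounds on ratios of second to third moments of estimated regressors. None of these is needed here. The remaining steps are also shorter. Monotonicity of the logistic function handles both penalized fits at once. One linear identity replaces the Davis--Kahan theorem, and a counting argument replaces the K-means theorem that MSZ import from \citet{SWZ}. We use no result of MSZ. Our probabilistic tools are Bernstein's inequality and the spectral norm bound of \citet{BvH}, both of which they also use.

The proof draws on three lines of earlier work. The first is sample splitting for exact recovery. For block models, \citet{LZ} point out that splitting is needed only to count the edges from a node to the initially misclassified nodes. The first term of \eqref{eq:intro} is a continuous version of that count. MSZ also bound an edge-weighted sum of errors in one term of their column regression. Here such a sum controls every regression.

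The second is the refinement of low-rank estimates by row-wise regressions. MSZ build on the linear theory of \citet{CHLZ}. Closest to our lemma is Lemma 3 of \citet{CL}, a deterministic bound for perturbed score equations in matrix completion. Their entrywise theorems ask for many more than $(\log n)^3$ observations per row. More recent refinement results include \citet{CCZ}, \citet{LSS} and \citet{HG}, the last of which compares the estimates with oracle score equations through a leave-one-out coupling. These papers concern other models and estimators, and we know of no other proof of the theorem of MSZ.

The third consists of standard devices, for which we claim no novelty. They are the cone argument for nuclear norm penalties \citep{NW}, the location of a convex minimizer from the behavior of the criterion on a sphere \citep{HP}, residual bounds for singular subspaces \citep{Wedin}, and the comparison of a K-means optimum with the true centers \citep{LR}.

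Sections \ref{sec:model} and \ref{sec:alg} describe the model and the estimator. Section \ref{sec:sp} states the error bounds and the key lemma, Section \ref{sec:km} states the recovery theorem, and Section \ref{sec:concl} concludes. Appendices \ref{app:A} and \ref{app:B} contain all the proofs.

Notation. We abbreviate ``with probability approaching one'' to w.p.a.1 and put $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and the spectral, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\odot$, and $A(I)$ consists of the rows of $A$ indexed by $I$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on the number $H$ of iterations, or on the small constant $c_F$ below. Numbered items of MSZ refer to the arXiv version of March 2021.

\section{The Model and Basic Assumptions}\label{sec:model}

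\subsection{The Model}

We observe a symmetric adjacency matrix $Y$ with zero diagonal and symmetric $n\times n$ covariate matrices $W_1,\dots,W_p$, with $p$ fixed. Let $W_0$ be the matrix of ones. For $i<j$,
\[
Y_{ij}=\mathbf 1\{\varepsilon_{ij}\le\gamma_{ij}\},\qquad
\gamma_{ij}=\tau_n+\sum_{l=0}^pW_{l,ij}\Theta^*_{l,ij},\qquad \tau_n=\log\zeta_n .
\]
Write $\Lambda(x)=1/(1+e^{-x})$ and $P_{ij}=\Lambda(\gamma_{ij})$. Put $\Gamma_0^*=\tau_nW_0+\Theta_0^*$ and $\Gamma_l^*=\Theta_l^*$ for $l\ge1$. The scale of the degrees and the rate of convergence are
\[
d_n=n\zeta_n\qquad\text{and}\qquad \eta_n=\sqrt{(\log n)/d_n}.
\]
The rate in MSZ is $\eta_n+\eta_n^2$, which is of the same order. The nodes are split into two sets $I_1$ and $I_2$, and we let $\mathcal I=\{I_1,I_2,[n]\}$.

\subsection{Basic Assumptions}

\begin{ass}\label{a:dgp}
The $\varepsilon_{ij}$, $i<j$, are i.i.d.\ standard logistic and independent of the covariates, the coefficients and the split. Moreover, $|W_{l,ij}|\le M_W$ for all $l,i,j$.
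\end{ass}

We condition on the covariates, the coefficients and the split, so the edges are independent Bernoulli$(P_{ij})$ variables. When these objects are random, the conditions imposed on them need only hold w.p.a.1.

\begin{ass}\label{a:par}
For $0\le l\le p$, the matrix $\Theta_l^*$ is symmetric, has fixed rank $K_l$, and satisfies $|\Theta^*_{l,ij}|\le M$. The nonzero singular values of $\Theta_l^*/n$ are at least $c_\sigma>0$.
\end{ass}

The entry bound, including the case $l=0$, is the one recorded in Appendix A.1 of MSZ. By the singular value decomposition, $\Theta_l^*=U_lV_l^\top$ with $V_l^\top V_l=n\,\Id_{K_l}$. Let $u_{i,l}^\top$ and $v_{i,l}^\top$ be the rows of $U_l$ and $V_l$. Stack them over $l$ into vectors $u_i$ and $v_i$, and put
\[
\sW_{ij}=\diag(W_{0,ij}\Id_{K_0},\dots,W_{p,ij}\Id_{K_p}).
\]
Because each $\Theta_l^*$ is symmetric,
\begin{equation}\label{eq:sym}
\gamma_{ij}=\tau_n+u_i^\top\sW_{ij}v_j=\tau_n+v_i^\top\sW_{ij}u_j .
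\end{equation}

\begin{ass}\label{a:com}
There are labels $g_i^0\in[K_1]$ and a matrix $B_1^*$ such that $\Theta^*_{1,ij}=B^*_{1,g_i^0g_j^0}$. Each community has at least $c_1n$ nodes, where $c_1>0$.
\end{ass}

\begin{lem}\label{l:fac}
Let Assumption \ref{a:par} hold.
\begin{enumerate}
\item We have $U_l=V_lD_l$ for a matrix $D_l$ with singular values in $[c_\sigma,M]$. Also, $\|u_i\|\le C$ and $\|v_i\|\le C$ for all $i$.
\item Under Assumption \ref{a:com}, the vectors $v_{i,1}$ have norm at least one, are equal within each community, and are orthogonal across communities.
\end{enumerate}
\end{lem}

\section{The Estimation Algorithm}\label{sec:alg}

The following is the procedure of MSZ. They display it for $p=1$ and divide each criterion by the number of observations, which does not affect its minimizers. Let $\ell(y,x)=\log(1+e^x)-yx$.

\subsection{Low-Rank Estimation}\label{sec:lr}

Fix $I\in\mathcal I$. Let $\mathbb T(t,r)$ be the box of tuples $\Gamma=(\Gamma_0,\dots,\Gamma_p)$ of $|I|\times n$ matrices with $|\Gamma_{0,ij}-t|\le r$ and $|\Gamma_{l,ij}|\le r$ for $l\ge1$. Consider the criterion
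\begin{equation}\label{eq:pen}
\sum_{i\in I}\sum_{j\ne i}\ell\Big(Y_{ij},\sum_lW_{l,ij}\Gamma_{l,ij}\Big)+\lambda_n\sum_l\|\Gamma_l\|_*,\qquad
\lambda_n=C_\lambda\big(\sqrt{d_n}+\sqrt{\log n}\big).
\end{equation}
\begin{enumerate}
\item Minimize \eqref{eq:pen} over $\mathbb T(0,\log n)$. Let $\widetilde\tau^I$ be the mean of the fitted $\Gamma_{0,ij}$ over $i\in I$, $j\ne i$.
\item Minimize \eqref{eq:pen} over $\mathbb T(\widetilde\tau^I,C_M\sqrt{\log n})$, where $C_M>0$ is fixed. Call the minimizer $\widehat\Gamma^I$ and the corresponding mean $\widehat\tau^I$.
\item Form $\widehat\Theta^I_l$ from $\widehat\Gamma^I_l$ as follows. Subtract $\widehat\tau^I$ if $l=0$, symmetrize the $I\times I$ block, clip all entries to $[-M,M]$, and set the $(i,i)$ entries to zero.
\item Let $\widehat V^I_l$ be $\sqrt n$ times the matrix of the $K_l$ leading right singular vectors of $\widehat\Theta_l^I$. Stack the $j$-th rows over $l$ into $\widehat v_j^I$.
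\end{enumerate}
These steps use only edges with an endpoint in $I$, and any ties are broken using the same data. We write $\widehat\tau=\widehat\tau^{[n]}$.

\subsection{Row- and Column-Wise Logistic Regressions}

Since $Y$ and the $W_l$ are symmetric, the row and column regressions are the same operation. For $J\in\mathcal I$ and vectors $f=(f_j)_{j\in J}$, let
\begin{equation}\label{eq:reg}
\mathcal R_{i,J}(f)\in\argmin_\mu\sum_{j\in J\setminus\{i\}}\ell\big(Y_{ij},\widehat\tau+\mu^\top\sW_{ij}f_j\big).
\end{equation}
For $I\in\{I_1,I_2\}$ and $J=[n]\setminus I$, start from $f^0_j=\widehat v_j^I$ and compute
\begin{equation}\label{eq:rec}
\begin{aligned}
f_i^1&=\mathcal R_{i,J}(f^0),&& i\in J,\\
f_i^2&=\mathcal R_{i,J}(f^1),&& i\in[n],\\
f_i^{m+1}&=\mathcal R_{i,[n]}(f^m),&& i\in[n],\quad 2\le m\le 2H+1.
\end{aligned}
\end{equation}
For $I=I_s$, the vectors $f^1$, $f^{2h+1}$ ($h\ge1$) and $f^{2h+2}$ ($h\ge0$) are called $\widehat u^{(s)}$, $\dot u^{(h,s)}$ and $\dot v^{(h,s)}$ in MSZ.

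\subsection{K-means Classification}

Take the block $l=1$ of $f_j^{2H+2}$ from each of the two runs. Scale both to unit length and concatenate them into $\overline v_j\in\mathbb R^{2K_1}$. Choose $\widehat\beta_1,\dots,\widehat\beta_{K_1}$ to minimize $\sum_j\min_k\|\overline v_j-\beta_k\|^2$, and let $\widehat g_j$ index the center nearest to $\overline v_j$.

\section{Statistical Properties of the Estimators}\label{sec:sp}

\subsection{Full- and Split-Sample Low-Rank Estimations}

Given $I\in\mathcal I$, let $\mathcal P_l(A)=\Pi A\Pi'$, where $\Pi$ and $\Pi'$ project onto the orthogonal complements of the column and row spaces of $\Gamma_l^*(I)$. Put $\mathcal M_l(A)=A-\mathcal P_l(A)$. For a tuple $\Delta=(\Delta_0,\dots,\Delta_p)$, write $\|\Delta\|_F^2=\sum_l\|\Delta_l\|_F^2$. Let $\Upsilon_l$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $(Y_{ij}-P_{ij})W_{l,ij}$.

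\begin{ass}\label{a:rsc}
For each $c_0>0$ there is a constant $C_R$ such that the following holds for every $I\in\mathcal I$. If $\sum_l\|\mathcal P_l(\Delta_l)\|_*\le c_0\sum_l\|\mathcal M_l(\Delta_l)\|_*$, then
\[
\|\Delta\|_F^2\le C_R\Big(\Big\|\sum_lW_l(I)\odot\Delta_l\Big\|_F^2+n^2\eta_n^2\Big).
\]
\end{ass}

\begin{ass}\label{a:tune}
\begin{enumerate}
\item $C_\lambda>C_\Upsilon M_W$, where $C_\Upsilon$ is a constant for which
\begin{equation}\label{eq:op}
\max_l\|\Upsilon_l\|_{op}\le C_\Upsilon M_W\big(\sqrt{d_n}+\sqrt{\log n}\big)\quad\text{w.p.a.1}.
\end{equation}
\item $\underline c\,\zeta_n\le P_{ij}\le\overline c\,\zeta_n$ for positive constants $\underline c$ and $\overline c$.
\item $\eta_n\le c_F$ for a sufficiently small constant $c_F\le1/4$.
\item $|\sum_{i\in I,j\in[n]}\Theta^*_{0,ij}|\le Cn^2\eta_n$ for $I\in\mathcal I$.
\end{enumerate}
\end{ass}

\begin{ass}\label{a:gram}
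There is a constant $c_\phi>0$ such that, for $J\in\{I_1,I_2\}$, $i\in[n]$ and all $\beta$,
\[
\sum_{j\in J\setminus\{i\}}(\beta^\top\sW_{ij}u_j)^2\ge c_\phi n\|\beta\|^2 .
\]
\end{ass}

These conditions are implied by those of MSZ. Assumption \ref{a:rsc} merges the two alternatives in their Assumption 4, since $n^2\eta_n^2=n\log n/\zeta_n$. Lemma \ref{l:conc} shows that \eqref{eq:op} holds with the constant $C_\Upsilon$ that they use. Assumption \ref{a:tune}.4 follows from their Assumptions 2.1 and 5.4. Assumption \ref{a:gram} is the lower bound on $\Psi_j$ in their Assumption 6, which they display for $I_2$ and use for both halves.\footnote{For a uniformly random split into halves, Assumption \ref{a:gram} also follows w.p.a.1 from its full-sample version, which is part of their Assumption 7. Apply Hoeffding's inequality for sampling without replacement to the bounded entries of $\sW_{ij}u_ju_j^\top\sW_{ij}$, and take a union bound over $i$.}

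Let $\widehat O_l^I$ minimize $\|\widehat V_l^IO-V_l\|_F$ over orthogonal matrices $O$, and put $\widehat O^I=\diag(\widehat O_0^I,\dots,\widehat O^I_p)$.

\begin{thm}\label{t:F}
Under Assumptions \ref{a:dgp}, \ref{a:par} and \ref{a:rsc}--\ref{a:gram}, w.p.a.1, for all $I\in\mathcal I$ and all $l$,
\begin{enumerate}
\item $|\widehat\tau^I-\tau_n|\le C\eta_n$ and $\|\widehat\Theta_l^I-\Theta_l^*(I)\|_F\le Cn\eta_n$;
\item $\|\widehat V_l^I\widehat O_l^I-V_l\|_F\le C\sqrt n\,\eta_n$ and $\max_j\|\widehat v^I_j\|\le C$.
\end{enumerate}
\end{thm}

\subsection{Stability of a Logistic Regression}

The key lemma needs three facts about the data. For a constant $C_E$, and for all $i\in[n]$, $J\in\mathcal I$ and $b\in\{u,v\}$,
\begin{equation}\label{eq:E}
|\widehat\tau-\tau_n|\le C_E\eta_n,\qquad
\sum_jY_{ij}\le C_Ed_n,\qquad
\Big\|\sum_{j\in J\setminus\{i\}}(Y_{ij}-P_{ij})\sW_{ij}b_j\Big\|\le C_Ed_n\eta_n .
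\end{equation}
We measure the error of an input $f$, as seen from node $i$, by
\[
\rho_{i,J}(f,b)=\frac1{d_n}\sum_{j\in J\setminus\{i\}}(Y_{ij}+\zeta_n)\|f_j-b_j\| .
\]

\begin{lem}\label{l:key}
Let Assumptions \ref{a:dgp}, \ref{a:par}, \ref{a:tune} and \ref{a:gram} hold, and let $(a,b)$ be $(u,v)$ or $(v,u)$. For all constants $B$ and $C_E$ there is a constant $C_S\geq 1$ with the following property. Suppose that \eqref{eq:E} holds, that $i\in[n]$ and $J\in\mathcal I$, and that $f$ satisfies $\max_{j\in J}\|f_j\|\le B$ and
\[
\delta:=C_S\big(\rho_{i,J}(f,b)+\eta_n\big)\le1 .
\]
Then the minimum in \eqref{eq:reg} is attained, and every minimizer lies within distance $\delta$ of $a_i$.
\end{lem}

The lemma is deterministic and holds for all such $f$ at once. We may therefore apply it to inputs computed from the same edges.

\subsection{Full-Sample Iteration}

For $I\in\{I_1,I_2\}$ and $m\ge1$, define
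\[
e_m=\max_i\|(\widehat O^I)^\top f_i^m-u_i\|\ \text{ for odd }m,\qquad
e_m=\max_i\|(\widehat O^I)^\top f_i^m-v_i\|\ \text{ for even }m,
\]
where $i$ ranges over the nodes listed in \eqref{eq:rec}.

\begin{thm}\label{t:row}
Under Assumptions \ref{a:dgp}, \ref{a:par} and \ref{a:rsc}--\ref{a:gram}, there is a constant $C_*\ge1$ such that the following holds if $C_*^{2H+2}\eta_n\le1$. W.p.a.1, in both runs, all the regressions in \eqref{eq:rec} have minimizers and
\[
e_m\le C_*^m\eta_n,\qquad 1\le m\le 2H+2 .
\]
\end{thm}

This gives the rates in Theorems 4.2 and 4.3 of MSZ.

\section{K-means Classification}\label{sec:km}

We can now state the main theorem.

\begin{thm}\label{t:main}
Under Assumptions \ref{a:dgp}--\ref{a:gram}, there is a constant $C_\star$, independent of $n$ and $H$, such that the following holds if $C_\star^{H+1}\eta_n\le1$. W.p.a.1, after a permutation of the labels,
\[
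\widehat g_i=g_i^0\qquad\text{for all } i\in[n].
\]
\end{thm}

For fixed $H$, the condition on $\eta_n$ only asks that $c_F$ be small enough. Equivalently, $n\zeta_n\ge C'\log n$ for a large constant $C'$. MSZ require the same, with $c_F$ also depending on $H$, so Theorem \ref{t:main} contains their Theorem 5.1. In particular, we do not assume that $\eta_n\to0$. When it does, $H$ may grow like a small multiple of $\log(1/\eta_n)$. The proof applies to any $\Theta_l^*$ that has a community structure. If the procedure is repeated over a fixed number of splits satisfying the assumptions, a union bound gives exact recovery for all of them, and hence for the split selected by likelihood.

\section{Conclusion}\label{sec:concl}

Exact recovery by the estimator of MSZ follows from a Frobenius bound for the initial fit and one stability property of logistic regression. Sample splitting enters only once, in bounding a nonnegative sum over the neighbors of each node. As in MSZ, the constant multiplying $\log n$ is not sharp and depends on the number of iterations.

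\appendix
\section{Proofs of the Main Results}\label{app:A}

We drop the subscript $n$ from $\tau_n$, $\zeta_n$, $d_n$, $\eta_n$ and $\lambda_n$, and take $n$ large. Assumption \ref{a:tune} gives $\zeta\le C$, and hence $d\le Cn$ and $\eta\ge c/\sqrt n$. It also gives $d\ge\log n$, and hence $\lambda\le C\sqrt d$.

\subsection{Proof of Lemma \ref{l:fac}}

We have $U_l=\Theta_l^*V_l/n$, so $\|u_{i,l}\|\le M$. Substituting $\Theta_l^*=V_lU_l^\top$ gives $U_l=V_lD_l$ with $D_l=U_l^\top V_l/n$. Then $\Theta_l^*=V_lD_lV_l^\top$, so the singular values of $D_l$ are the nonzero singular values of $\Theta_l^*/n$. These lie in $[c_\sigma,M]$. In particular, $\|v_{i,l}\|\le M/c_\sigma$.

Under Assumption \ref{a:com}, the column space of $\Theta_1^*$ has dimension $K_1$ and lies in the span of the $K_1$ community indicators. It therefore equals that span, and $V_1V_1^\top/n$ is the orthogonal projection onto it. Thus $v_{i,1}^\top v_{j,1}=n/n_k$ if $i$ and $j$ both lie in a community of size $n_k$, and $v_{i,1}^\top v_{j,1}=0$ otherwise. This proves part 2. \qed

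\subsection{Proof of Theorem \ref{t:F}}

Fix $I$ and work on the event \eqref{eq:op}. There $\|\Upsilon_l(I)\|_{op}\le\theta\lambda$ for the constant $\theta=C_\Upsilon M_W/C_\lambda<1$.

\medskip\noindent\textbf{Step 1: a fit over any box.} Let $\Gamma$ minimize \eqref{eq:pen} over a box $\mathbb T(t,r)$ that contains $\Gamma^*(I)$, with $r\ge1$. Put $\Delta=\Gamma-\Gamma^*(I)$ and $x_{ij}=\sum_lW_{l,ij}\Delta_{l,ij}$, so that $|x_{ij}|\le Cr$. Compare $\Gamma$ with the feasible point $\Gamma-s\Delta$, use the convexity of the nuclear norm, and let $s\downarrow0$. This gives the first inequality in
\[
\sum_{i\in I,\,j\ne i}[\Lambda(\gamma_{ij}+x_{ij})-Y_{ij}]x_{ij}
\le\lambda\sum_l\big(\|\Gamma_l^*(I)\|_*-\|\Gamma_l\|_*\big)
\le\lambda\sum_l\big(\|\mathcal M_l(\Delta_l)\|_*-\|\mathcal P_l(\Delta_l)\|_*\big).
\]
The second holds because $\Gamma_l^*(I)$ and $\mathcal P_l(\Delta_l)$ have orthogonal row spaces and orthogonal column spaces, so that their nuclear norms add. Now add the inequality
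\[
\sum_{i\in I,\,j\ne i}(Y_{ij}-P_{ij})x_{ij}=\sum_l\operatorname{tr}\big(\Upsilon_l(I)^\top\Delta_l\big)\le\theta\lambda\sum_l\|\Delta_l\|_*
\]
and apply \eqref{eq:mono}. We obtain
\begin{equation}\label{eq:basic}
\frac{c\zeta}{r}\sum_{i\in I,\,j\ne i}x_{ij}^2\le\lambda\sum_l\big(2\|\mathcal M_l(\Delta_l)\|_*-(1-\theta)\|\mathcal P_l(\Delta_l)\|_*\big).
\end{equation}
The left side is nonnegative, so Assumption \ref{a:rsc} applies with $c_0=2/(1-\theta)$. The right side is at most $C\lambda\|\Delta\|_F$, since $\mathcal M_l(\Delta_l)$ is an orthogonal projection of $\Delta_l$ and has rank at most $2(K_l+1)$. Also, $\sum_{i\in I}x_{ii}^2\le Cnr^2$. Therefore
\[
\|\Delta\|_F^2\le C\big(r\lambda\zeta^{-1}\|\Delta\|_F+nr^2+n^2\eta^2\big).
\]
Both $\lambda/\zeta$ and $\sqrt n$ are at most $Cn/\sqrt d$, so
\begin{equation}\label{eq:box}
\|\Delta\|_F/n\le C\big(r/\sqrt d+\eta\big).
\end{equation}
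The off-diagonal mean of $\Gamma_0$ differs from $\tau$ by at most the same bound, with a larger $C$. This follows from the Cauchy--Schwarz inequality, Assumption \ref{a:tune}.4, and $|I|\ge cn$ (Lemma \ref{l:gram}). The diagonal of $\Theta_0^*$ contributes only $O(1/n)$.

\medskip\noindent\textbf{Step 2: the two boxes.} Since $\log\log n-\log n\le\tau\le C$, the first box contains $\Gamma^*(I)$. Step 1 with $r=\log n$ gives
\[
|\widetilde\tau^I-\tau|\le C\eta\sqrt{\log n}\le\tfrac12C_M\sqrt{\log n}
\]
for small $c_F$. Hence the second box also contains $\Gamma^*(I)$. Step 1 with $r=C_M\sqrt{\log n}$ gives $\|\widehat\Gamma^I-\Gamma^*(I)\|_F\le Cn\eta$ and $|\widehat\tau^I-\tau|\le C\eta$. Symmetrizing and clipping cannot increase the Frobenius distance to $\Theta_l^*(I)$, and zeroing the diagonal adds at most $M\sqrt n\le Cn\eta$. This proves part 1.

\medskip\noindent\textbf{Step 3: singular vectors.} Fix $l$ and omit it, along with the superscript $I$. Let $s_1\ge\dots\ge s_K$ be the leading singular values of $\widehat\Theta$, and let $Q$ hold the corresponding left singular vectors. Singular values are 1-Lipschitz in the spectral norm, so part 1 and Lemma \ref{l:gram} give $s_K\ge cn$ for small $c_F$. Thus $T=\sqrt n\,Q\diag(s_1,\dots,s_K)^{-1}$ satisfies $\|T\|_{op}\le C/\sqrt n$, and
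\[
\widehat V=\widehat\Theta^\top T=VG+(\widehat\Theta-\Theta^*(I))^\top T,\qquad G=U(I)^\top T .
\]
The columns of $\widehat\Theta$ have norm at most $M\sqrt n$, so the first equality bounds the rows of $\widehat V$ by $C$. The second gives $\|\widehat V-VG\|_F\le C\sqrt n\,\eta$. Both $\widehat V/\sqrt n$ and $V/\sqrt n$ have orthonormal columns, so $|\,\|Gz\|-1|\le C\eta$ for every unit vector $z$. Replacing the singular values of $G$ by ones therefore gives an orthogonal matrix $O$ with $\|G-O\|_F\le C\eta$. Hence $\|\widehat VO^\top-V\|_F\le C\sqrt n\,\eta$, which proves part 2. \qed

\subsection{Proof of Lemma \ref{l:key}}

All sums run over $j\in J\setminus\{i\}$, and $\rho=\rho_{i,J}(f,b)$. The gradient of the convex criterion in \eqref{eq:reg} is $S(\mu;\widehat\tau,f)$, where
\[
S(\mu;t,f)=\sum_j\big[\Lambda(t+\mu^\top\sW_{ij}f_j)-Y_{ij}\big]\sW_{ij}f_j .
\]
Let $\mu=a_i+\beta$ with $\|\beta\|\le1$. On the segment from $(\tau,b_j)$ to $(\widehat\tau,f_j)$, the argument of $\Lambda$ stays within a constant of $\tau$. By \eqref{eq:logit}, the derivative of the $j$-th summand with respect to $(t,f_j)$ has norm at most $C(Y_{ij}+\zeta)$ there. The first two bounds in \eqref{eq:E} then give
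\[
\|S(\mu;\widehat\tau,f)-S(\mu;\tau,b)\|\le C\sum_j(Y_{ij}+\zeta)\big(|\widehat\tau-\tau|+\|f_j-b_j\|\big)\le Cd(\rho+\eta).
\]
Next put $x_j=\beta^\top\sW_{ij}b_j$, so that $|x_j|\le C$. By \eqref{eq:sym}, \eqref{eq:mono}, Lemma \ref{l:gram} and the last bound in \eqref{eq:E},
\[
\beta^\top S(\mu;\tau,b)=\sum_j[\Lambda(\gamma_{ij}+x_j)-P_{ij}]x_j-\sum_j(Y_{ij}-P_{ij})x_j\ge cd\|\beta\|^2-Cd\eta\|\beta\| .
\]
Together, the two displays show that
\[
\beta^\top S(a_i+\beta;\widehat\tau,f)\ge d\|\beta\|\big(c\|\beta\|-C(\rho+\eta)\big).
\]
If $C_S>C/c$, the right side is positive whenever $\|\beta\|=\delta$. By convexity, the criterion is then strictly increasing along every ray from $a_i$ beyond distance $\delta$. So it attains its minimum, and does so only within distance $\delta$ of $a_i$. \qed

\subsection{Proof of Theorem \ref{t:row}}

Apply \eqref{eq:bern} with weights equal to one, and with the coordinates of $\sW_{ij}b_j$ divided by a constant. A union bound over these $O(n)$ sums, together with Theorem \ref{t:F}, shows that \eqref{eq:E} holds w.p.a.1 for some $C_E$.

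Fix $I\in\{I_1,I_2\}$ and let $J=[n]\setminus I$. The orthogonal matrix $\widehat O^I$ commutes with every $\sW_{ij}$, so the rotated vectors $(\widehat O^I)^\top f_i^m$ also satisfy \eqref{eq:rec}. From now on, $f_i^m$ denotes the rotated vector.

Let $w_j=\min\{1,\|f_j^0-v_j\|\}$. By Theorem \ref{t:F} and the Cauchy--Schwarz inequality, w.p.a.1,
\[
\sum_jw_j\le Cn\eta\qquad\text{and}\qquad\|f_j^0-v_j\|\le Cw_j\ \text{ for all }j .
\]
The $w_j$ are functions of the edges with an endpoint in $I$, so they are independent of the edges within $J$. Apply \eqref{eq:bern} conditionally on the former edges and take a union bound over $i\in J$. W.p.a.1,
\[
\max_{i\in J}\sum_{j\in J\setminus\{i\}}Y_{ij}w_j\le\overline c\,\zeta\sum_jw_j+Cd\eta\le Cd\eta .
\]
Hence, for a constant $C_0$,
\begin{equation}\label{eq:first}
\max_{i\in J}\rho_{i,J}(f^0,v)\le C_0\eta .
\end{equation}

The rest of the proof is deterministic. For any $i$, $J'\in\mathcal I$, $f$ and $b$, the degree bound in \eqref{eq:E} gives
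\begin{equation}\label{eq:later}
\rho_{i,J'}(f,b)\le(C_E+1)\max_{j\in J'}\|f_j-b_j\| .
\end{equation}
Choose a constant $B$ that bounds all $\|f_j^0\|$, $\|u_j\|+1$ and $\|v_j\|+1$. Take $C_S$ from Lemma \ref{l:key} and put $C_*=C_S(C_0+C_E+2)$. That lemma and \eqref{eq:first} give $e_1\le C_*\eta$. Suppose that $e_m\le C_*^m\eta$ for some $m\le2H+1$. Then $e_m\le1$, so the vectors $f^m_j$ have norm at most $B$. Moreover,
\[
C_S\big((C_E+1)e_m+\eta\big)\le C_*^{m+1}\eta\le1 .
\]
Lemma \ref{l:key} and \eqref{eq:later} now give $e_{m+1}\le C_*^{m+1}\eta$, which completes the induction. \qed

\subsection{Proof of Theorem \ref{t:main}}

Take $C_\star=4(2+c_1^{-1/2})C_*^2$ and put $\epsilon=3C_*^{2H+2}\eta$. Then Theorem \ref{t:row} applies, and
\begin{equation}\label{eq:eps}
\epsilon\,(2+c_1^{-1/2})<1 .
\end{equation}
Rotating each half of $\overline v_j$ as in the previous proof is an isometry of $\mathbb R^{2K_1}$, so it does not affect K-means. By Lemma \ref{l:fac}, $v_{j,1}/\|v_{j,1}\|=q_{g_j^0}$ for orthonormal vectors $q_1,\dots,q_{K_1}$. The points $\mu_k=(q_k^\top,q_k^\top)^\top$ are therefore at mutual distance 2. For nonzero vectors, $\big\|\,x/\|x\|-y/\|y\|\,\big\|\le2\|x-y\|/\|y\|$. Since $\|v_{j,1}\|\ge1$, Theorem \ref{t:row} gives, w.p.a.1,
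\[
\|\overline v_j-\mu_{g_j^0}\|\le2\sqrt2\,C_*^{2H+2}\eta\le\epsilon\qquad\text{for all }j .
\]

Using the $\mu_k$ as centers shows that the minimal K-means cost is at most $n\epsilon^2$. Community $k$ has at least $c_1n$ nodes, so one of its points $\overline v_j$ lies within $\epsilon c_1^{-1/2}$ of a fitted center. That center lies within $\epsilon(1+c_1^{-1/2})<1$ of $\mu_k$. Distinct $k$ thus give distinct centers, and these account for all $K_1$ fitted centers. By \eqref{eq:eps}, each $\overline v_j$ is at distance less than one from the center matched to $g_j^0$ and more than one from every other center. So every node is classified correctly. \qed

\section{Some Technical Lemmas}\label{app:B}

The lemmas below use Assumptions \ref{a:dgp}, \ref{a:par}, \ref{a:tune}.2, \ref{a:tune}.3 and \ref{a:gram}.

\begin{lem}\label{l:logit}
For $t$ in any fixed bounded interval,
\begin{equation}\label{eq:logit}
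c\zeta\le\Lambda'(\tau+t)\le\Lambda(\tau+t)\le C\zeta .
\end{equation}
For all $r\ge1$ and $|x|\le r$, with $c$ independent of $r$,
\begin{equation}\label{eq:mono}
[\Lambda(\gamma_{ij}+x)-P_{ij}]\,x\ge c\zeta x^2/r .
\end{equation}
\end{lem}

\noindent\textbf{Proof.} We have $\Lambda(\tau+t)=\zeta e^t/(1+\zeta e^t)$, $\Lambda'(\tau+t)=\zeta e^t/(1+\zeta e^t)^2$ and $\zeta\le C$, which gives \eqref{eq:logit}. Since $\Lambda$ is increasing, the left side of \eqref{eq:mono} is at least $[\Lambda(\gamma_{ij}+x/r)-\Lambda(\gamma_{ij})]x$. Now use the mean value theorem and \eqref{eq:logit}, noting that $|\gamma_{ij}-\tau|\le C$ and $|x/r|\le1$. \qed

\begin{lem}\label{l:gram}
For all $J\in\mathcal I$, $i\in[n]$, $b\in\{u,v\}$ and $\beta$,
\[
\sum_{j\in J\setminus\{i\}}(\beta^\top\sW_{ij}b_j)^2\ge cn\|\beta\|^2 .
\]
Moreover, $|J|\ge cn$, and the $K_l$-th singular value of $\Theta_l^*(J)$ is at least $cn$.
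\end{lem}

\noindent\textbf{Proof.} For $b=u$ the inequality is Assumption \ref{a:gram}, since enlarging $J$ to $[n]$ only increases the sum. Let $D=\diag(D_0,\dots,D_p)$, with $D_l$ as in Lemma \ref{l:fac}. Then $\beta^\top\sW_{ij}v_j=(D^{-1}\beta)^\top\sW_{ij}u_j$ and $\|D^{-1}\beta\|\ge\|\beta\|/M$, which gives the case $b=v$. Each summand is at most $C\|\beta\|^2$, so $|J|\ge cn$. Finally, taking $\beta$ supported on block $l$ shows that $\|U_l(J)z\|^2\ge cn\|z\|^2$ for all $z$. Since $\Theta_l^*(J)=U_l(J)V_l^\top$ and $V_l^\top V_l=n\,\Id_{K_l}$, the last claim follows. \qed

\begin{lem}\label{l:conc}
For any node $i$ and fixed weights $w_j\in[-1,1]$,
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big|\sum_{j\ne i}w_j(Y_{ij}-P_{ij})\Big|>Cd\eta\Big)\le2n^{-2}.
\end{equation}
Moreover, \eqref{eq:op} holds with $C_\Upsilon=3\max\{2\overline c,\widetilde c\}^{1/2}$, where $\widetilde c$ is a universal constant.
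\end{lem}

\noindent\textbf{Proof.} The summands are independent, centered and bounded by one, with total variance at most $\overline cd$. Since $d\eta^2=\log n$ and $\eta\le1$, Bernstein's inequality bounds the probability by $2\exp\{-C^2\log n/(2\overline c+2C/3)\}$. This is at most $2n^{-2}$ for large $C$.

For the second claim we use Corollary 3.12 and Remark 3.13 of \citet{BvH}. Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with $|X_{ij}|\le\sigma_*$ and $\max_i\sum_j\mathbb EX_{ij}^2\le\sigma^2$. Their result is that, for a universal $\widetilde c$ and all $t\ge0$,
\[
\mathbb P\big(\|X\|_{op}\ge3\sqrt2\,\sigma+t\big)\le n\exp\{-t^2/(\widetilde c\,\sigma_*^2)\}.
\]
Take $X=\Upsilon_l$, $\sigma_*=M_W$, $\sigma^2=\overline cM_W^2d$ and $t=3M_W\sqrt{\widetilde c\log n}$. The right side is then $n^{-8}$, and a union bound over $l$ finishes the proof. \qed

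\end{document}
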